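\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}

\title{Adaptive Density Estimation under Contamination:\\ Attainable Risks and the Price of Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider i.i.d.\ real observations from $(1-\eps)f+\eps G$, where $\eps\le 1/2$ and $f$ is a density in a H\"older ball of smoothness $\beta$ and known radius. Liu and Gao proved that, when $G$ is arbitrary, no estimator of $f(0)$ adapts to both $\eps$ and $\beta$. We determine what can be achieved instead. For any collection of their classes, with arbitrary or with smooth contamination, four inequalities characterize up to a constant the squared error risks that one estimator can attain.

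If $G$ is arbitrary and both $\eps$ and $\beta\in(0,\infty)$ are unknown, the smallest worst-case ratio to the minimax risk is of order
$$n^{6-4\sqrt2},$$
and a kernel estimator with a deterministic bandwidth attains it. An unknown $\eps$ alone costs only a constant. If $\eps=n^{-\alpha}$ is known, with $0<\alpha<1$, but $\beta$ and the type of contamination are not, the price is again a power of $n$. We compute this power, which reaches $n^{6-4\sqrt2}$ at $\alpha=1-1/\sqrt2$.

We also treat $L_p$ loss on an interval, $1<p<\infty$, with arbitrary $G$ and $\beta\in[a,b]$, $0<a<b<\infty$. A single estimator can keep the uncontaminated rate at every $(\beta,\eps)$ where that rate is minimax if and only if $p\le 1+(1+1/b)^2$.
\end{abstract}

\section{Introduction}

A narrow peak in a sample may be a feature of a rough density or a cluster of outliers. This paper quantifies the cost of that ambiguity in the model
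\begin{equation}\label{eq:model}
X_1,\dots,X_n\sim(1-\eps)f+\eps G ,
\end{equation}
where the observations are independent, $f$ has H\"older smoothness $\beta$, and the target is $f(0)$.

Liu and Gao \cite{LG} analyzed two versions of (\ref{eq:model}). When the contamination $G$ is \emph{arbitrary}, as in Huber's model \cite{Huber}, they found the minimax squared error to be of order
\begin{equation}\label{eq:arb}
n^{-\frac{2\beta}{2\beta+1}}\vee\eps^{\frac{2\beta}{\beta+1}}.
\end{equation}
When the contamination is \emph{structured}, meaning that $G$ has a density $g$ of smoothness $\gamma$ with $g(0)\le m$, the order is
\begin{equation}\label{eq:str}
n^{-\frac{2\beta}{2\beta+1}}\vee\eps^2(1\wedge m)^2\vee n^{-\frac{2\gamma}{2\gamma+1}}\eps^{\frac{2}{2\gamma+1}}.
\end{equation}
With $\eps$ known, they attained each rate up to a logarithm without knowing the smoothness. With both $\eps$ and $\beta$ unknown and $G$ arbitrary, they proved that adaptation is impossible. That result does not say how large the loss must be, where it must occur, or which estimator one should use.

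Our main theorem answers these questions. Take any collection of the classes above, of either type, and prescribe a risk for each. One estimator meets all the prescriptions, up to a constant, if and only if four explicit inequalities hold. The constant depends only on the H\"older radius, even if the smoothness ranges over all of $(0,\infty)$.

Define the price of adaptation as the smallest possible worst-case ratio between the risk of an estimator and the minimax risk. For arbitrary contamination with $\eps$ and $\beta$ unknown, the theorem gives a price of order
$$n^{6-4\sqrt2}=n^{0.343\ldots}.$$
A kernel estimator with the deterministic bandwidth $n^{-(3-2\sqrt2)}$ attains this order, so by this criterion no data-driven choice of bandwidth gains more than a constant. The loss is also widespread. Write $\eps=n^{-\alpha}$. At Lebesgue almost every $(\beta,\alpha)$ where the second term of (\ref{eq:arb}) dominates, any given sequence of estimators loses a power of $n$ infinitely often.

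We also find a second impossibility result, which holds when $\eps$ is \emph{known}. Adaptation to $\beta$ then costs a logarithm in each model of \cite{LG} separately. For $0<\alpha<1$ it costs a power of $n$ in their union. At the worst $\alpha$, not knowing the type of contamination is as expensive as not knowing its proportion.

Under $L_p$ loss there is a phase transition. If $1<p\le2$, then on any compact range of smoothness one estimator keeps the uncontaminated rate at every contamination level where an oracle can keep it. If $p>2$, this is possible exactly when the upper end of the range is at most $1/(\sqrt{p-1}-1)$.

The mechanisms behind our four inequalities are all present in \cite{LG}. We make those lower bounds uniform in the smoothness and extend them to pairs of classes of different types. The main new step is to prove that no other obstruction exists. We use Lepski's comparison rule \cite{Lepski,LS} and the constrained risk argument of Brown and Low \cite{BL}. Describing adaptation through pairs of classes goes back to Cai and Low \cite{CL}, who treated linear functionals in Gaussian models. In white noise without contamination, the same ratio criterion gives a power of $\log n/\log\log n$ \cite{SH}. For integrated losses, Chen, Gao and Ren \cite{CGR} found the $L_1$ rate, and Uppal, Singh and P\'oczos \cite{USP} studied Besov classes and obtained joint adaptation under structured contamination. Zhang and Ren \cite{ZR} extended adaptation to one parameter, and the impossibility of adapting to both, to $L_p$ loss on Nikol'skii classes. To our knowledge, the attainable risks under joint adaptation with arbitrary contamination have not been described before.

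Section \ref{sec:main} gives the characterization, and Section \ref{sec:adapt} derives the prices of adaptation. Section \ref{sec:lp} treats $L_p$ loss. Section \ref{sec:disc} discusses consistency and the scope of the results. The proofs are collected in Section \ref{sec:proofs}.

We write $\vee$ and $\wedge$ for maximum and minimum, and $\PP_n$ for the empirical measure. For a function $K$, let $K_h(x)=K(x/h)/h$. Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on the H\"older radius $L$. Two exponents occur throughout:
$$\rho(\beta)=\frac{\beta}{2\beta+1},\qquad s(\beta)=\frac{\beta}{\beta+1}.$$
They satisfy $\rho=s/(1+s)$, and we set $\rho(\infty)=1/2$ and $s(\infty)=1$.

\section{Attainable Risks with Pointwise Loss}\label{sec:main}

\subsection{Results and Implications}

Fix $L>0$. Let $\cP(\beta)$ be the set of probability densities $f$ on $\mathbb R$ such that, with $\ell=\lfloor\beta\rfloor$,
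$$|f^{(\ell)}(x)-f^{(\ell)}(y)|\le L|x-y|^{\beta-\ell}\quad\text{for all }x\ne y.$$
A \emph{class} $\theta$ consists of a proportion $\eps\in[0,1/2]$ and a set of pairs $(f,G)$. There are two types.
\begin{itemize}
\item In the arbitrary class $\theta=(\beta,\eps)$, we have $f\in\cP(\beta)$ and $G$ is any distribution.
\item In the structured class $\theta=(\beta,\eps,\gamma,m)$, we have $f\in\cP(\beta)$ and $G$ has a density $g\in\cP(\gamma)$ with $g(0)\le m$.
\end{itemize}
Here $\beta,\gamma\in(0,\infty)$ and $m\in[0,\infty]$. The parameters of a second class $\theta'$ carry primes. For an estimator $T$, put
$$\cR(T,\theta)=\sup_{(f,G)\in\theta}\E\,(T-f(0))^2,\qquad \cR(\theta)=\inf_T\cR(T,\theta).$$

Let $S$ be a nonempty collection of classes, and let $\psi:S\to(0,\infty)$ prescribe a root mean squared error for each. Write
$$\psi_*=\inf_S\psi,\qquad \lambda(t)=1+\log(t/\psi_*),\qquad\lambda_\theta=\lambda(\psi(\theta)).$$

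\begin{definition}
The function $\psi$ is \emph{feasible} if $\psi_*>0$ and, for all $\theta,\theta'\in S$, not necessarily distinct,
\begin{align}
\psi(\theta)&\ge\Big(1\wedge\frac{\lambda_\theta}{n}\Big)^{\rho(\beta)},\tag{C1}\\
\psi(\theta)&\ge\eps(1\wedge m)\vee\eps\Big(1\wedge\frac{\lambda_\theta}{n\eps^2}\Big)^{\rho(\gamma)}&&\text{if $\theta$ is structured},\tag{C2}\\
\psi(\theta)\vee\psi(\theta')&\ge|\eps-\eps'|,\tag{C3}\\
\psi(\theta)\vee\psi(\theta')&\ge\eps^{s(\beta')}&&\text{if $\theta$ is arbitrary}.\tag{C4}
\end{align}
The right side of {\rm(C2)} is zero when $\eps=0$.
\end{definition}

Multiplying $\psi$ by a constant does not change $\lambda_\theta$, so constants larger than one preserve feasibility.

\begin{thm}\label{thm:main}
There is a constant $C=C(L)$ such that the following hold for all $n\ge1$, $S$ and $\psi$.
\begin{enumerate}
\item[(i)] If $\psi$ is feasible, some estimator $T$ satisfies $\cR(T,\theta)\le C\psi(\theta)^2$ for all $\theta\in S$.
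\item[(ii)] If some estimator $T$ satisfies $\cR(T,\theta)\le\psi(\theta)^2$ for all $\theta\in S$, then $C\psi$ is feasible.
\end{enumerate}
\end{thm}

If $S$ has one element, then $\lambda_\theta=1$ and the theorem gives $\cR(\theta)\asymp r(\theta)^2$, where
$$r(\theta)=\begin{cases}n^{-\rho(\beta)}\vee\eps^{s(\beta)},&\theta\text{ arbitrary},\\ n^{-\rho(\beta)}\vee\eps(1\wedge m)\vee\eps\big(1\wedge(n\eps^2)^{-1}\big)^{\rho(\gamma)},&\theta\text{ structured}.\end{cases}$$
These are the rates (\ref{eq:arb}) and (\ref{eq:str}), now with constants free of $\beta$ and $\gamma$.

For larger $S$, the factor $\lambda_\theta$ is the logarithmic cost of adaptation. It depends only on how far $\psi(\theta)$ lies above the smallest prescribed error. Condition (C3) is the cost of an unknown normalization $1-\eps$. Condition (C4) couples the contamination proportion of one class with the smoothness of another. It is responsible for all the polynomial prices in Section \ref{sec:adapt}.

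\subsection{Upper Bounds}\label{sec:upper}

Fix once and for all a real, even Schwartz function $K$ whose Fourier transform $\wh K(\xi)=\int K(x)e^{-i\xi x}dx$ equals one on $[-2,2]$. This kernel serves every smoothness with the same constant.

\begin{lemma}\label{lem:kernel}
There is $M=M(L)\ge\|K\|_\infty$ such that, for all $\beta,h>0$ and $f\in\cP(\beta)$,
$$\|K_h*f-f\|_\infty\le Mh^\beta\qquad\text{and}\qquad\|f\|_\infty\le M.$$
\end{lemma}

We index the candidate estimators by a target error $t$. Let $S_t=\{\theta\in S:\psi(\theta)\le t\}$. Let $\eps_t$ be the supremum of $\eps$ over the arbitrary classes in $S_t$, with $\eps_t=0$ if there are none. Define
\begin{equation}\label{eq:ht}
h_t=\frac{\eps_t}{t}\vee\frac{\lambda(t)}{nt^2}.
\end{equation}
This bandwidth is just large enough to keep the effects of outliers and of noise at order $t$. Feasibility will imply that the bias is also of order $t$ throughout $S_t$.

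Let $t_k=2^k\psi_*$ for $k=1,\dots,N$, where $N$ is the last index with $t_N<1$. If there is no such index, use $T=0$. Otherwise let $\bar\eps$ be the proportion of one fixed class in $S_{t_1}$, and set
$$T_k=\frac{1}{n(1-\bar\eps)}\sum_{i=1}^nK_{h_{t_k}}(X_i).$$
For a large constant $c_1$, select
\begin{equation}\label{eq:select}
\wh k=\min\big\{k:\ |T_k-T_j|\le2c_1t_j\text{ for all }j\ge k\big\}.
\end{equation}
The estimator in Theorem \ref{thm:main}(i) is $T_{\wh k}$ truncated to $[0,M]$.

The bandwidth $h_t$ need not be monotone in $t$. A decreasing path gives a rule of Lepski's type, and an increasing path gives a rule like the reversed one of \cite{LG}. The selection (\ref{eq:select}) allows the path to change direction.

\subsection{Lower Bounds}

Our perturbations are band-limited, which keeps the constants uniform in the smoothness. Let $F(x)=(\sin(x/2)/(x/2))^2$, $\sigma=(1\wedge L)/4$ and $\tau=\sigma/(2\pi)$. For $0<h\le1$, define
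\begin{gather*}
\phi(x)=\tau F(\sigma x),\qquad g_0(x)=\tau F(\sigma x-2\pi),\qquad q_0=\tfrac14\phi+\tfrac34g_0,\\
u_h(x)=\phi(x)F\Big(\frac{x}{2h}\Big),\qquad v_h=\int u_h,\qquad w_h=u_h-v_hg_0.
\end{gather*}

\begin{lemma}\label{lem:blocks}
These functions have the following properties.
\begin{enumerate}
\item $\phi$ and $g_0$ are densities bounded by $\tau$, with $\phi(0)=u_h(0)=\tau$ and $g_0(0)=0$.
\item $0\le u_h\le\phi$, $v_h\le h/2$, $\int w_h=0$ and $\int w_h^2/q_0\le3h$.
\item Every density $x\phi+yg_0+zu_h$ with coefficients $x,y\ge0$ and $|z|\le h^\beta$ belongs to $\cP(\beta)$.
\end{enumerate}
\end{lemma}

For $\eps\le1/2$, the function
\begin{equation}\label{eq:feps}
f_\eps=\frac{q_0-\eps g_0}{1-\eps},\qquad f_\eps(0)=\frac{\tau}{4(1-\eps)},
\end{equation}
is a convex combination of $\phi$ and $g_0$. Hence $(f_\eps,g_0)$ lies in every class with proportion $\eps$, and the single mixture $q_0$ occurs in all classes. This gives (C3).

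For (C4), we add a spike proportional to $w_h$ to the target density in $\theta'$. If the spike has mass at most $\eps$, the class $\theta$ can produce it as contamination. The contamination in $\theta'$ remains $g_0$, which is smooth and vanishes at zero. This is why (C4) also applies when $\theta'$ is structured.

\section{Adaptation Theory with Pointwise Loss}\label{sec:adapt}

\subsection{Summary of Results}

The price of adaptation over $S$ is
$$\Pi_n(S)=\inf_T\sup_{\theta\in S}\frac{\cR(T,\theta)}{\cR(\theta)}.$$
This section establishes the following.
\begin{itemize}
\item With arbitrary contamination, known $\beta$ and unknown $\eps$, the price is bounded.
\item With arbitrary contamination and both parameters unknown, the price is of order $n^{6-4\sqrt2}$. The minimax exponent can be kept only on a quadrant and a monotone curve.
\item With $\eps=n^{-\alpha}$ known, $0<\alpha<1$, but $\beta$ and the type of contamination unknown, the price is an explicit power of $n$.
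\end{itemize}

\subsection{Unknown Proportion and Unknown Smoothness}

Let $0\le a\le b\le\infty$ with $a<\infty$ and $b>0$. Let $S_{a,b}$ consist of all arbitrary classes with $\beta\in[a,b]\cap(0,\infty)$ and $\eps\in[0,1/2]$. Define
$$\kappa(a,b)=\sup_{a\le\beta\le b}\ \rho(\beta)\Big(1-\frac{s(\beta)}{s(b)}\Big).$$

\begin{thm}\label{thm:price}
Uniformly in $n,a,b$, we have $\Pi_n(S_{a,b})\asymp n^{2\kappa(a,b)}$. Moreover,
$$\kappa(b,b)=0,\qquad\kappa(0,b)=\frac{b}{(\sqrt{b+1}+\sqrt{2b+1})^2}\quad(b<\infty),\qquad\kappa(0,\infty)=3-2\sqrt2.$$
The estimator $T=n^{-1}\sum_iK_h(X_i)$ with $h=n^{-(3-2\sqrt2)}$ satisfies $\cR(T,\theta)\lesssim n^{6-4\sqrt2}\,\cR(\theta)$ for every arbitrary class $\theta$.
\end{thm}

The worst case sets clean densities of smoothness $1/\sqrt2$ against very smooth densities with about $n^{1/\sqrt2}$ outliers. The price is polynomial on short ranges too: for $0<\beta\le1$ it is of order $n^{10-4\sqrt6}=n^{0.202\ldots}$.

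The case $a=b$ removes the logarithm from \cite[Theorem 4.2]{LG} when $\beta$ is known. The remark after that theorem, that the logarithm is unavoidable, therefore applies only to unknown smoothness. This agrees with the finding of \cite{JOR} that an unknown corruption level is often free.

\subsection{Where Can One Estimator Be Optimal?}

Instead of spreading the loss, one may ask for the minimax exponent on as many classes as possible. For a sequence of estimators $T_n$, let $\mathcal O$ be the set of $(\beta,\alpha)\in(0,\infty)^2$ such that
$$\cR\big(T_n,(\beta,n^{-\alpha})\big)\le n^{o(1)}\,\cR\big((\beta,n^{-\alpha})\big)\qquad\text{as }n\to\infty.$$
Contamination dominates the rate when $\alpha<A(\beta)$, where $A(\beta)=(\beta+1)/(2\beta+1)$ decreases from $A(0)=1$ to $A(\infty)=1/2$. Call a planar set \emph{monotone} if it has no two points with $\beta'<\beta$ and $\alpha'>\alpha$.

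\begin{thm}\label{thm:sets}
A set $B\subset(0,\infty)^2$ is contained in $\mathcal O$ for some sequence of estimators if and only if
\begin{equation}\label{eq:shape}
B\subset\{\beta\ge\beta_0,\ \alpha\ge A(\beta_0)\}\cup\Gamma
\end{equation}
for some $\beta_0\in[0,\infty]$ and some monotone set $\Gamma\subset\{\beta\le\beta_0,\ \alpha\le A(\beta_0)\}$. For every sequence of estimators, $\mathcal O\cap\{\alpha<A(\beta)\}$ has Lebesgue measure zero.
\end{thm}

Known $\eps$ and known $\beta$, the two cases solved in \cite{LG}, correspond to horizontal and vertical lines. Every other monotone curve is attainable as well.

\subsection{Known Proportion and Unknown Type of Contamination}

Suppose now that $\eps$ is given. The two adaptive estimators of \cite[Theorems 3.3 and 4.2]{LG} attain (\ref{eq:str}) and (\ref{eq:arb}), respectively, up to logarithms. The next result shows that no estimator has both guarantees.

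\begin{thm}\label{thm:type}
Fix $\alpha\in(0,1)$ and let $\eps=n^{-\alpha}\le1/2$. Let $S$ consist of the classes $(\beta,\eps)$ and $(\beta,\eps,\gamma,m)$ for all $\beta>0$, where $(\gamma,m)$ ranges over any nonempty set. Then, with constants depending on $L$ and $\alpha$,
$$\Pi_n(S)\asymp n^{2\mu(\alpha)},\qquad
\mu(\alpha)=\begin{cases}\dfrac{\alpha(1-2\alpha)}{1-\alpha},&0<\alpha\le\frac{3-\sqrt5}{2},\\[2mm](1-\sqrt\alpha)^2,&\frac{3-\sqrt5}{2}\le\alpha<1.\end{cases}$$
The exponent $\mu(\alpha)$ is positive, and its maximum is $\mu(1-1/\sqrt2)=3-2\sqrt2$.
\end{thm}

The price is the same whether or not $\gamma$ and $m$ are known. It persists when the structured contamination is very smooth and vanishes at zero.

\section{Results for Integrated Loss}\label{sec:lp}

Fix $1<p<\infty$ and $0<a\le b<\infty$. In this section all classes belong to $S_{a,b}$, and constants may depend on $L,p,a,b$. Define
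$$\cR_p(\wh f,\theta)=\sup_{(f,G)\in\theta}\E\|\wh f-f\|^2_{L_p[-1,1]},\qquad s_p(\beta)=\frac{\beta+1/p}{\beta+1}.$$

\begin{thm}\label{thm:lp}
For nonempty $S\subset S_{a,b}$, both parts of Theorem \ref{thm:main} hold for $\cR_p$, with feasibility replaced by
\begin{equation}\label{eq:lpfeas}
\psi(\theta)\ge n^{-\rho(\beta)}\quad\text{and}\quad\psi(\theta)\vee\psi(\theta')\ge\eps^{s_p(\beta')}\qquad\text{for all }\theta,\theta'\in S.
\end{equation}
\end{thm}

For one class, the minimax risk is thus of order $n^{-2\rho(\beta)}\vee\eps^{2s_p(\beta)}$. For H\"older densities, the bounds in \cite[equation (18)]{USP} on the unsquared loss leave a gap between $\eps^{s_p(\beta)}$ and $\eps^{\beta/(\beta+1-1/p)}$. In our setting the first is the correct order. The estimator that attains it clips each dyadic frequency band separately.

The uncontaminated rate remains minimax as long as $\eps\le n^{-A_p(\beta)}$, where $A_p=\rho/s_p$. This threshold is called the asymptotic breakdown point in \cite{USP}. We ask whether one estimator can reach it at every smoothness.

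\begin{thm}\label{thm:lp2}
Let $a<b$.
\begin{enumerate}
\item[(i)] The price of adaptation over $S_{a,b}$ for the risk $\cR_p$ is of order $n^{2\kappa(a,b)\,(p-1)b/(pb+1)}$.
\item[(ii)] There are estimators with $\cR_p(\wh f_n,(\beta,\eps))\lesssim n^{-2\rho(\beta)}$ for all $n$, all $\beta\in[a,b]$ and all $\eps\le n^{-A_p(\beta)}\wedge\frac12$ if and only if
$$p\le1+(1+1/b)^2 .$$
\end{enumerate}
\end{thm}

So full adaptation fails for every $p>1$. For $p\le2$, however, the whole loss can be confined to classes in which contamination already dominates the minimax rate.

\section{Discussion}\label{sec:disc}

\subsection{Consistency without a Lower Bound on Smoothness}

The consistent estimator of \cite[Theorem 5.2]{LG} needs a known lower bound on $\beta$. This requirement cannot be dropped. Suppose that $\cR(T_n,(\beta',0))\to0$ for every $\beta'>0$. For fixed $\beta$ and $\eps>0$, condition (C4) gives $\liminf_n\cR(T_n,(\beta,\eps))\ge c\,\eps^{2s(\beta')}$. Letting $\beta'\to0$ yields the lower bound $c$, whatever the value of $\eps$. Hence the risk stays away from zero along some sequence $\eps_n\to0$.

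\subsection{Scope of the Results}

We have worked in one dimension with a known H\"older radius, taken to be the same for $f$ and $g$. The prices are determined up to constant factors, and we have not sought sharp constants. The $L_p$ results concern arbitrary contamination and a compact range of smoothness.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Lemma \ref{lem:kernel} and Lemma \ref{lem:blocks}}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
Let $\ell=\lfloor\beta\rfloor$. If $\ell=0$, the bias is at most $Lh^\beta\int(1+|x|)|K|$.

For $\ell\ge1$, define $W$ by $\wh W(\xi)=(1-\wh K(\xi))(i\xi)^{-\ell}$. All derivatives of $\wh W$ are square integrable, so $W$ has absolute moments of all orders. Also $\int W=\wh W(0)=0$. Both $|\wh W|$ and $|\wh W''|$ are at most $C\ell^2|\xi|^{-\ell}\mathbf 1\{|\xi|\ge2\}$. The Cauchy--Schwarz inequality and Plancherel's identity give
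$$\int(1+|x|)|W|\lesssim\|(1+x^2)W\|_2\lesssim\ell^22^{-\ell}\lesssim1 .$$
As distributions, $W^{(\ell)}=\delta_0-K$. Since $f,\dots,f^{(\ell)}$ grow at most polynomially, we may move the derivatives onto $f$ and obtain
$$f(x)-K_h*f(x)=h^\ell\int W(y)\big(f^{(\ell)}(x-hy)-f^{(\ell)}(x)\big)\,dy .$$
The right side is at most $CLh^\beta$ in absolute value. Taking $h=1$ gives $\|f\|_\infty\le\|K\|_\infty+CL$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:blocks}]
We have $0\le F\le F(0)=1$, $F(\pm2\pi)=0$ and $\int F=2\pi$. This gives the first property, as well as $u_h\le\phi$ and $v_h\le4\pi\tau h\le h/2$. Since $w_h^2\le u_h^2+v_h^2g_0^2$,
$$\int\frac{w_h^2}{q_0}\le4v_h+\tfrac43v_h^2\le3h .$$

For the third property, suppose that a bounded function $u$ has Fourier transform supported in $[-\omega,\omega]$. Bernstein's inequality for such functions says that $\|u^{(j)}\|_\infty\le\omega^j\|u\|_\infty$. Hence
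$$|u^{(\ell)}(t)-u^{(\ell)}(t')|\le\omega^\ell\|u\|_\infty\,(2\wedge\omega|t-t'|)\le2\omega^\beta\|u\|_\infty|t-t'|^{\beta-\ell}.$$
The transform of $F$ is supported in $[-1,1]$. So we may take $\omega=1$ for $\phi$ and $g_0$, and $\omega=1/h\ge\sigma+1/(2h)$ for $u_h$. For a density of the stated form, $x+y=1-zv_h\le3/2$. Its H\"older constant is therefore at most $2\tau(x+y+1)\le5\tau\le L$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(i)}

We first record a deterministic property of the selection rule.

\begin{lemma}\label{lem:select}
Let $T_1,\dots,T_N$ and $y$ lie in a normed space, and define $\wh k$ by (\ref{eq:select}) using its norm. Put $d_j=\|T_j-y\|$. For every $k^*\le N$,
$$d_{\wh k}\le3c_1t_{k^*}+Z,\qquad\text{where }Z=\max_{j\ge k^*}d_j\mathbf 1\{d_j>c_1t_j\}.$$
\end{lemma}

\begin{proof}
For $j\ge k^*$ we have $d_j\le c_1t_j\vee Z$. If $\wh k\le k^*$, then $d_{\wh k}\le2c_1t_{k^*}+d_{k^*}$, which suffices. If $\wh k=k>k^*$, the index $k-1$ was rejected, so $\|T_{k-1}-T_j\|>2c_1t_j$ for some $j\ge k$. One of $d_{k-1}$ and $d_j$ then exceeds $c_1t_j$. Thus $Z>c_1t_k$, and so $d_k\le Z$.
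\end{proof}

Fix $t=t_k<1$, a class $\theta\in S_t$ and a pair $(f,G)\in\theta$. Write $h=h_t$.

\paragraph{The bandwidth.} We claim that
\begin{equation}\label{eq:hb}
h^\beta\le t,\qquad\text{and}\qquad\eps h^\gamma\le2t\ \text{ if $\theta$ is structured}.
\end{equation}
For each arbitrary $\theta'\in S_t$, (C4) gives $(\eps')^{s(\beta)}\le t$. Therefore $\eps_t/t\le t^{1/\beta}$. The function $\lambda(x)/x^2$ decreases on $[\psi_*,\infty)$, and $\psi(\theta)\le t<1$. So (C1) gives
$$\frac{\lambda(t)}{nt^2}\le\frac{\lambda_\theta}{n\psi(\theta)^2}\le\psi(\theta)^{1/\beta}\le t^{1/\beta}.$$
This proves the first claim, and in particular $h\le1$.

The second claim is now clear if $\eps\le2t$, so suppose that $\eps>2t$. An arbitrary $\theta'\in S_t$ would satisfy $\eps'\le t$ by (C4) and $|\eps-\eps'|\le t$ by (C3), which is impossible. Thus $\eps_t=0$. Since $\psi(\theta)<\eps$, condition (C2) gives
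$$h=\frac{\lambda(t)}{nt^2}\le\frac{\lambda_\theta}{n\psi(\theta)^2}\le\Big(\frac{\psi(\theta)}{\eps}\Big)^{1/\gamma}\le\Big(\frac t\eps\Big)^{1/\gamma}.$$
This completes the proof of (\ref{eq:hb}).

\paragraph{The bias.} We have
$$(1-\bar\eps)(\E T_k-f(0))=(1-\eps)(K_h*f(0)-f(0))+(\bar\eps-\eps)f(0)+\eps\int K_h\,dG .$$
The first term is at most $Mt$ in absolute value by (\ref{eq:hb}), and so is the second by (C3). If $\theta$ is arbitrary, the third is at most $M\eps/h\le Mt$ by (\ref{eq:ht}). If $\theta$ is structured, it is at most $\eps(m\wedge M)+M\eps h^\gamma\lesssim t$ by (C2) and (\ref{eq:hb}). Hence $|\E T_k-f(0)|\le C_0t$.

\paragraph{The stochastic error.} We have $|K_h|\le M/h$ and $\E K_h(X_1)^2\lesssim1/h$. For a structured class, the second bound holds because the mixture density is at most $M$. For an arbitrary class, it holds because $\eps/h^2\le t/h$. Since $nht^2\ge\lambda(t)$ and $t<1$, Bernstein's inequality for sums gives
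$$\PP\big(|T_k-\E T_k|>ut\big)\le2\exp\Big(-\frac{c\,nhu^2t^2}{1+ut}\Big)\le2e^{-c\lambda(t)u/2},\qquad u\ge1 .$$
Choose $c_1=C_0+(1\vee8/c)$ and let $d_k=|T_k-f(0)|$. Integrating the tail yields
\begin{equation}\label{eq:tail}
\E\,d_k^2\mathbf 1\{d_k>c_1t_k\}\lesssim t_k^2e^{-4\lambda(t_k)}\le4^{-k}\psi_*^2 .
\end{equation}

\paragraph{Conclusion.} Let $\theta\in S$. If $\psi(\theta)\le t_N$, take the least $k^*\ge1$ with $\psi(\theta)\le t_{k^*}$. Then $t_{k^*}\le2\psi(\theta)$, and (\ref{eq:tail}) holds for every $k\ge k^*$. Lemma \ref{lem:select} gives $\E d_{\wh k}^2\lesssim\psi(\theta)^2+\psi_*^2$. Truncation to $[0,M]$ cannot increase the error. In all remaining cases, including the case with no index $k$, we have $\psi(\theta)\ge1/2$ and the risk is at most $M^2$. \qed

\subsection{Proof of Theorem \ref{thm:main}(ii)}\label{sec:pflower}

Suppose that $\cR(T,\theta)\le\psi(\theta)^2$ on $S$. It is enough to prove each condition up to a constant factor. By the triangle inequality, if $(f,G)\in\theta$ and $(\tilde f,\tilde G)\in\theta'$ generate the same mixture, then
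\begin{equation}\label{eq:same}
|f(0)-\tilde f(0)|\le\psi(\theta)+\psi(\theta').
\end{equation}
All class memberships below follow from Lemma \ref{lem:blocks}.

\paragraph{Condition (C3).} Apply (\ref{eq:same}) to $(f_\eps,g_0)$ and $(f_{\eps'},g_0)$. By (\ref{eq:feps}), their targets differ by at least $\tau|\eps-\eps'|/4$.

\paragraph{Condition (C4).} Assume $\eps>0$, and put $h=\eps^{1/(\beta'+1)}$ and $z=h^{\beta'}/4$. The coefficient of $g_0$ in $f_{\eps'}$ is at least $1/2$. Hence $(f_{\eps'}+zw_h,g_0)$ belongs to $\theta'$, whichever its type. Its target is at least $\tau/4+\tau z$. With $\eta=(1-\eps')zv_h\le\eps\wedge z$, its mixture is
\begin{equation}\label{eq:spike}
q_0+(1-\eps')zw_h=(1-\eta)f_\eta+\eta\,\frac{u_h}{v_h}.
\end{equation}
This equals $(1-\eps)f_\eta+\eps g$ for the density $g=((\eps-\eta)f_\eta+\eta u_h/v_h)/\eps$. Since $\theta$ is arbitrary, $(f_\eta,g)\in\theta$. The target of this pair is $f_\eta(0)\le\tau/4+\tau z/2$. Now (\ref{eq:same}) gives $\psi(\theta)+\psi(\theta')\ge\tau\eps^{s(\beta')}/8$.

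\paragraph{The first term of (C2).} For $0\le z\le1/2$, let
$$f_{\eps,z}=f_\eps+\frac{\eps z}{1-\eps}(g_0-\phi).$$
Because $\eps z\le1/4$, this is a convex combination of $\phi$ and $g_0$. Also $f_\eps(0)-f_{\eps,z}(0)\ge\tau\eps z$. Take $z=(1\wedge m)/2$. The pair $(f_{\eps,z},\,z\phi+(1-z)g_0)$ lies in $\theta$ and has mixture $q_0$. By (\ref{eq:same}), $2\psi(\theta)\ge\tau\eps(1\wedge m)/2$.

\paragraph{A constrained risk bound.} This step follows \cite{BL}. Take $\theta'\in S$ with $\psi(\theta')\le\psi(\theta)$, and let $\Lambda=1+\log(\psi(\theta)/\psi(\theta'))$. Suppose that $(f,g)\in\theta$ has a mixture $q_1$ with $n\int(q_1-q_0)^2/q_0\le\Lambda$. By the Cauchy--Schwarz inequality,
$$\E_{q_1}|T-f_{\eps'}(0)|\le\psi(\theta')\,e^{\Lambda/2}\le e\,\psi(\theta).$$
We also have $\E_{q_1}|T-f(0)|\le\psi(\theta)$, and $|f_{\eps'}(0)-f_\eps(0)|\le2\psi(\theta)$ by (\ref{eq:same}). Therefore
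\begin{equation}\label{eq:cri}
|f(0)-f_\eps(0)|\le6\psi(\theta).
\end{equation}

\paragraph{Condition (C1).} Put $h=(1\wedge\Lambda/n)^{1/(2\beta+1)}$ and $z=h^\beta/4$, and use the pair $(f_\eps+zw_h,g_0)\in\theta$. Then $n\int(q_1-q_0)^2/q_0\le3nz^2h\le\Lambda$. By (\ref{eq:cri}),
$$\psi(\theta)\ge\frac{\tau}{24}\Big(1\wedge\frac\Lambda n\Big)^{\rho(\beta)}.$$
Taking $\theta'=\theta$ shows that $\psi_*\gtrsim n^{-1/2}>0$. Letting $\psi(\theta')\downarrow\psi_*$ then gives (C1).

\paragraph{The second term of (C2).} Assume $\eps>0$. Put $h=(1\wedge\Lambda/(n\eps^2))^{1/(2\gamma+1)}$ and $z=h^\gamma/4$. Take
$$f=f_{\eps,z},\qquad g=z(\phi-u_h)+(1-z+zv_h)g_0 .$$
This is a version of the two-resolution perturbation of \cite{LG}. Since $u_h\le\phi$ with equality at zero, $g$ is a density with $g(0)=0$. So $(f,g)\in\theta$. Its mixture is $q_1=q_0-\eps zw_h$, and $n\int(q_1-q_0)^2/q_0\le3n\eps^2z^2h\le\Lambda$. By (\ref{eq:cri}), $\psi(\theta)\ge\tau\eps h^\gamma/24$. Letting $\psi(\theta')\downarrow\psi_*$ finishes the proof. \qed

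\subsection{Proofs of Theorem \ref{thm:price} and Theorem \ref{thm:type}}

Theorem \ref{thm:main} and $\cR(\theta)\asymp r(\theta)^2$ imply
\begin{equation}\label{eq:Q}
\Pi_n(S)\asymp\inf\{Q^2:\ Qr\text{ is feasible on }S\}.
\end{equation}
Any such $Q$ is at least one. Since $n^{-1/2}\le r\le1$, the function $\psi=Qr$ has $\lambda_\theta\le1+\log n$. Hence
\begin{equation}\label{eq:slack}
Qr\text{ satisfies (C1) and (C2) whenever }Q\ge\sqrt{1+\log n}.
\end{equation}
If all classes in $S$ are arbitrary, then $r(\theta)\ge\eps$ and (C3) holds for every $Q\ge1$.

\begin{proof}[Proof of Theorem \ref{thm:price}]
Write $\kappa=\kappa(a,b)$, and first take $Q=n^\kappa$. For $\theta,\theta'\in S_{a,b}$, put $x=s(\beta')/s(b)$. A maximum dominates any weighted geometric mean, so
$$r(\theta)\vee r(\theta')\ge\eps^{s(b)}\vee n^{-\rho(\beta')}\ge\eps^{s(b)x}\,n^{-\rho(\beta')(1-x)}\ge\eps^{s(\beta')}/Q .$$
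This is (C4).

For (C1), note that $\rho=s/(1+s)$ implies
$$\rho(b)-\rho(\beta)\le s(b)-s(\beta)\le1-s(\beta)/s(b)\le\kappa/\rho(\beta).$$
Let $u=r(\theta)n^{\rho(\beta)}\ge1$. Since $\inf r=n^{-\rho(b)}$,
$$\lambda_\theta=1+\log\big(un^{\rho(b)-\rho(\beta)}\big)\le un^{\rho(b)-\rho(\beta)}\le uQ^{1/\rho(\beta)}.$$
Thus $(\lambda_\theta/n)^{\rho(\beta)}\le uQn^{-\rho(\beta)}=Qr(\theta)$, and $n^\kappa r$ is feasible.

Conversely, let $Qr$ be feasible. Fix $\beta'\in[a,b]\cap(0,\infty)$ and set $\eps=n^{-\rho(\beta')/s(b)}$. If $\eps\le1/2$, apply (C4) to $\theta=(\beta,\eps)$ and $\theta'=(\beta',0)$, with $\beta=b$, or with $\beta\to\infty$ if $b=\infty$. This gives $Qn^{-\rho(\beta')}\ge\eps^{s(\beta')}$, that is,
$$Q\ge n^{\rho(\beta')(1-s(\beta')/s(b))}.$$
If $\eps>1/2$, the right side is at most $n^{\rho(\beta')}=\eps^{-s(b)}\le2\le2Q$. Hence $Q\ge n^\kappa/2$ in all cases, and (\ref{eq:Q}) gives the price.

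For finite $b$, the substitution $\beta=by/(1+y)$ turns the function defining $\kappa$ into
$$\frac{b}{3b+2+y^{-1}+(b+1)(2b+1)y}.$$
Its maximum over $y>0$ is the stated value of $\kappa(0,b)$. For $b=\infty$, the function is $1/(3+2\beta+\beta^{-1})$, whose maximum is $3-2\sqrt2$, at $\beta=1/\sqrt2$.

Finally, let $\kappa=3-2\sqrt2$ and $h=n^{-\kappa}$. By Lemma \ref{lem:kernel}, the kernel estimator has bias $\lesssim h^\beta+\eps/h$. As $nh\ge1$, its variance is
$$\lesssim\frac1{nh}+\frac{\eps}{nh^2}\lesssim\frac1{nh}+\frac{\eps^2}{h^2}.$$
The definition of $\kappa$ gives $\rho(\beta)\le\kappa(\beta+1)$, so $h^\beta\le n^\kappa n^{-\rho(\beta)}$. Also $\eps/h=n^\kappa\eps$ and $(nh)^{-1/2}\le n^\kappa n^{-1/2}$. Each of these is at most $n^\kappa r(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:type}]
All classes have the same $\eps$, so (C3) is trivial. If $\theta$ is arbitrary and $\theta'\in S$, then
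$$r(\theta)\vee r(\theta')\ge\eps\vee n^{-\rho(\beta')}.$$
For structured $\theta'$ we have $r(\theta')\le\eps\vee n^{-\rho(\beta')}$. Also $r(\theta)\downarrow\eps\vee n^{-1/2}$ as $\beta\to\infty$. So the displayed bound is attained in the limit. Put $x=s(\beta')$. It follows that $Qr$ satisfies (C4) if and only if $Q\ge n^\mu$, where
$$\mu=\sup_{0<x<1}\Big\{\Big(\alpha\wedge\frac{x}{1+x}\Big)-\alpha x\Big\}.$$
The function $x/(1+x)-\alpha x$ is concave and peaks at $x_1=\alpha^{-1/2}-1$. The minimum switches to $\alpha$ at $x_2=\alpha/(1-\alpha)$. Hence the maximizer is $x_1\wedge x_2$, which lies in $(0,1)$. We have $x_2\le x_1$ exactly when $\alpha\le(3-\sqrt5)/2$, and substitution gives $\mu=\mu(\alpha)>0$.

Since $\sqrt{1+\log n}\le C(\alpha)n^{\mu(\alpha)}$, the price follows from (\ref{eq:Q}) and (\ref{eq:slack}). The derivative of the first branch of $\mu$ has the sign of $2\alpha^2-4\alpha+1$, and the second branch decreases. So the maximum is at $\alpha=1-1/\sqrt2$.
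\end{proof}

\subsection{Proof of Theorem \ref{thm:sets}}

For $\theta=(\beta,n^{-\alpha})$ we have $r(\theta)=n^{-\zeta}$ with $\zeta=s(\beta)(\alpha\wedge A(\beta))$. Condition (C4) for $r$ reads $\zeta\wedge\zeta'\le\alpha s(\beta')$. It is automatic when $\beta'\ge\beta$. When $\beta'<\beta$, it is equivalent to
\begin{equation}\label{eq:pair}
\alpha'\wedge A(\beta')\le\alpha .
\end{equation}
Indeed, (\ref{eq:pair}) says that $\zeta'\le\alpha s(\beta')$. If it fails, then $\rho(\beta)>\rho(\beta')>\alpha s(\beta')$, so $\zeta=\alpha s(\beta)\wedge\rho(\beta)>\alpha s(\beta')$ as well.

If $B\subset\mathcal O$, apply Theorem \ref{thm:main}(ii) to two classes at a time and let $n\to\infty$. This shows that (\ref{eq:pair}) holds for all pairs in $B$ with $\beta'<\beta$. Conversely, under this pair condition, (\ref{eq:slack}) shows that $\sqrt{1+\log n}\;r$ is feasible on $\{(\beta,n^{-\alpha}):(\beta,\alpha)\in B,\ n^{-\alpha}\le1/2\}$. Theorem \ref{thm:main}(i) then gives estimators with $B\subset\mathcal O$. It remains to show that the pair condition is equivalent to (\ref{eq:shape}).

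Assume (\ref{eq:shape}), and take two points with $\beta'<\beta$. If $(\beta',\alpha')\in\Gamma$, then $\alpha'\le\alpha$. Otherwise both points lie in the quadrant, and $A(\beta')\le A(\beta_0)\le\alpha$. In both cases (\ref{eq:pair}) holds.

Now assume the pair condition. Let $B_1=B\cap\{\alpha<A(\beta)\}$ and $B_2=B\setminus B_1$. Since $A$ is strictly decreasing, we have the following.
\begin{itemize}
\item The set $B_1$ is monotone. Consequently $\alpha'\le A(\beta)$ for any two of its points.
\item Any two points of $B_2$ satisfy $\alpha\ge A(\beta')$.
\item If $(\beta',\alpha')\in B_1$ and $(\beta,\alpha)\in B_2$, then $\beta'\le\beta$ and $\alpha'\le\alpha$. Indeed, $\beta<\beta'$ would force $\alpha'\ge A(\beta)>A(\beta')$. The second inequality is (\ref{eq:pair}) if $\beta'<\beta$, and is immediate if $\beta'=\beta$.
\end{itemize}
Let $(\beta_1,\alpha_1)$ be the coordinatewise supremum of $B_1$ and $(\beta_2,\alpha_2)$ the coordinatewise infimum of $B_2$, with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. Then
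$$\beta_1\le\beta_2,\qquad\alpha_1\le\alpha_2,\qquad\alpha_1\le A(\beta_1),\qquad A(\beta_2)\le\alpha_2 .$$
By continuity, some $\beta_0\in[\beta_1,\beta_2]$ has $A(\beta_0)\in[\alpha_1,\alpha_2]$. This gives (\ref{eq:shape}) with $\Gamma=B_1$.

Finally, take $B=\mathcal O$. The closure of $B_1$ is monotone, so it meets each line $\alpha+\beta=\text{const}$ at most once. By Fubini's theorem it has measure zero. \qed

\subsection{Proofs of Theorem \ref{thm:lp} and Theorem \ref{thm:lp2}}

Write $I=[-1,1]$. Constants may now depend on $L,p,a,b$.

\begin{proof}[Proof of Theorem \ref{thm:lp}, necessity]
The first inequality in (\ref{eq:lpfeas}) is the classical bound for clean data, which every class allows by taking $G$ with density $f$. We indicate why its constant is uniform in $\beta$. Fix a nonzero smooth function $\omega$ supported in $(0,1)$ with $\int\omega=0$, and let $d=\lceil n^{1/(2\beta+1)}\rceil$. For a small $c=c(b,L)$, the functions
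$$\phi(x)+c\,d^{-\beta}\sum_{i=0}^{d-1}\delta_i\,\omega(dx-i),\qquad\delta\in\{0,1\}^d,$$
lie in $\cP(\beta)$ and are at least $\tau/2$ on $I$. Changing one $\delta_i$ gives a chi-squared divergence at most $1/n$ and an $L_1$ distance of order $d^{-\beta-1}$. Assouad's lemma \cite[Section 2.7]{Tsybakov} gives an $L_1(I)$ error, and hence an $L_p(I)$ error, at least of order $d^{-\beta}\asymp n^{-\rho(\beta)}$.

For the second inequality, assume $\eps>0$ and put $h=\eps^{1/(\beta'+1)}$, $z=h^{\beta'}/4$ and $\eta=zv_h\le z/2$. The density $f=q_0+zw_h$ lies in $\cP(\beta')$, so $(f,f)\in\theta'$. By (\ref{eq:spike}) with $\eps'$ replaced by zero, $f$ is also the mixture of a pair in $\theta$ with target density $f_\eta$. On $[-h,h]$ we have $u_h\ge\tau F(1/2)^2\ge0.9\tau$. Therefore, on that interval,
$$f-f_\eta=zu_h-\eta f_\eta\ge0.4\,\tau z .$$
Thus $\|f-f_\eta\|_{L_p(I)}\gtrsim h^{\beta'+1/p}=\eps^{s_p(\beta')}$, and the triangle inequality completes the argument.
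\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lp}, sufficiency]
Use $t_k$, $S_t$ and $\eps_t$ from Section \ref{sec:upper}. Fix $t=t_k<1$, and let $\beta_t$ be the infimum of $\beta$ over $S_t$. By (\ref{eq:lpfeas}) and continuity,
\begin{equation}\label{eq:level}
n^{-\rho(\beta_t)}\le t,\qquad\eps_t^{\,s_p(\beta_t)}\le t .
\end{equation}
Let $J=\lfloor\log_2n/(2\beta_t+1)\rfloor$. Put $D_0=K$ and $D_j=K_{2^{-j}}-K_{2^{1-j}}$ for $j\ge1$. Then $\|D_j\|_q\lesssim2^{j(1-1/q)}$ for $1\le q\le\infty$. By Lemma \ref{lem:kernel}, every target density in $S_t$ satisfies
$$\|D_j*f\|_\infty\le M_j:=(1+2^b)M2^{-j\beta_t}.$$
Define
$$\wh f_k(x)=\sum_{j=0}^J\big[(D_j*\PP_n)(x)\big]_{M_j},$$
where $[y]_u$ is the truncation of $y$ to $[-u,u]$. Since $\beta_t\ge a$, this estimator is bounded by a constant.

Fix $\theta\in S_t$ and $(f,G)\in\theta$. Generate the data by drawing an i.i.d.\ sample from $f$ and replacing each point, independently with probability $\eps$, by a draw from $G$. Let $\mathbb Q_n$ be the empirical measure of the original sample, and let $U$ be the fraction replaced. The signed measure $\nu=\PP_n-\mathbb Q_n$ has total variation norm at most $2U$. Truncation gives
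$$\big|[D_j*\PP_n]_{M_j}-D_j*f\big|\le|D_j*\mathbb Q_n-D_j*f|+\big(|D_j*\nu|\wedge2M_j\big).$$
Put $q=p\vee2$ and $Z_j=\|D_j*\mathbb Q_n-D_j*f\|_{L_q(I)}$. Summing over $j$,
\begin{equation}\label{eq:lpdec}
\|\wh f_k-f\|_{L_p(I)}\lesssim2^{-J\beta_t}+\sum_{j\le J}Z_j+\sum_{j\le J}\big\||D_j*\nu|\wedge2M_j\big\|_p .
\end{equation}
The first term is $\lesssim t$ by (\ref{eq:level}).

For the last term, $\|D_j*\nu\|_1\lesssim U$ and $\|D_j*\nu\|_\infty\lesssim U2^j$. Interpolation bounds the sum by a constant times
$$U^{1/p}\sum_{j\ge0}\big(U2^j\wedge2^{-j\beta_t}\big)^{1-1/p}\lesssim U^{s_p(\beta_t)}.$$
Here the series is geometric on both sides of $2^j=U^{-1/(\beta_t+1)}$, because $p>1$ and $\beta_t\ge a$. With probability at least $1-n^{-3}$, we have $U\le2\eps_t+C\log n/n$. Since $s_p-\rho$ is bounded away from zero on $[a,b]$, (\ref{eq:level}) gives $U^{s_p(\beta_t)}\lesssim t$ on this event.

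For the middle term, apply Rosenthal's inequality at each point of $I$. As $2^j\le n$,
$$\E Z_j^q\lesssim(2^j/n)^{q/2}+(2^j/n)^{q-1}\lesssim(2^j/n)^{q/2}.$$
We use Talagrand's inequality in the following form \cite{Bousquet}. Let $Z$ be the supremum of absolute centered empirical means over a countable class of functions bounded by $H$ and with variances at most $V$. Then, with probability at least $1-e^{-x}$,
$$Z\le2\E Z+C\sqrt{Vx/n}+CHx/n .$$
By duality, $Z_j$ is such a supremum over the functions $D_j*\varphi$, with $\varphi$ in a countable dense subset of the unit ball of $L_{q/(q-1)}(I)$. H\"older's inequality gives $H\lesssim2^{j(1-1/q)}$. Young's inequality and $f\le M$ give $V\lesssim2^{j(1-2/q)}$. Take $x=3\log n$. With probability at least $1-(J+1)n^{-3}$,
$$\sum_{j\le J}Z_j\lesssim\sum_{j\le J}\sqrt{\frac{2^j}{n}}\big(1+2^{-j/q}\log n\big)\lesssim\sqrt{\frac{2^J}{n}}\big(1+(J+1)2^{-J/q}\log n\big)\lesssim t .$$
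The last step uses $2^J\ge n^{1/(2b+1)}/2$ and (\ref{eq:level}).

Let $d_k=\|\wh f_k-f\|_{L_p(I)}$. We have shown that $\PP(d_k>c_1t_k)\lesssim n^{-3}\log n$ for a suitable $c_1$, whenever $\theta\in S_{t_k}$. Moreover $d_k\lesssim1$ and $N\lesssim\log n$. So the sum of $\E d_k^2\mathbf 1\{d_k>c_1t_k\}$ over these $k$ is $\lesssim1/n\le\psi_*^2$. Select $\wh k$ by (\ref{eq:select}) in the norm of $L_p(I)$. Lemma \ref{lem:select} then gives $\cR_p(\wh f_{\wh k},\theta)\lesssim\psi(\theta)^2$ when $\psi(\theta)\le t_N$. The remaining cases have $\psi(\theta)\ge1/2$ and follow from boundedness, as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lp2}]
For (i), the first inequality in (\ref{eq:lpfeas}) only requires $Q\ge1$. The two arguments concerning (C4) in the proof of Theorem \ref{thm:price} use only that $s$ is increasing with values in $(0,1]$, so they apply to $s_p$. The price is therefore of order $n^{2\kappa_p}$, where $\kappa_p=\max_{a\le\beta\le b}\rho(\beta)(1-s_p(\beta)/s_p(b))$. The claim follows from
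$$1-\frac{s_p(\beta)}{s_p(b)}=\frac{(p-1)(b-\beta)}{(pb+1)(\beta+1)}=\frac{(p-1)b}{pb+1}\Big(1-\frac{s(\beta)}{s(b)}\Big).$$

For (ii), apply Theorem \ref{thm:lp} with $\psi(\theta)=n^{-\rho(\beta)}$ on the stated classes. If $\beta'\ge\beta$, then $\eps^{s_p(\beta')}\le\psi(\theta)$. If $\beta'<\beta$ and $A_p(\beta')\le A_p(\beta)$, then $\eps^{s_p(\beta')}\le\psi(\theta')$. If $\beta'<\beta$ and $A_p(\beta')>A_p(\beta)$, the choice $\eps=n^{-A_p(\beta)}$ violates (\ref{eq:lpfeas}) by a power of $n$. So the estimators exist if and only if $A_p$ is nondecreasing on $[a,b]$. Now
$$\frac1{A_p(\beta)}=2+\frac{1}{p\beta}-\frac{p-1}{p(\beta+1)},$$
whose derivative is nonpositive exactly when $p-1\le(1+1/\beta)^2$. This holds throughout $[a,b]$ if and only if it holds at $\beta=b$.
\end{proof}

\end{document}
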